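\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Od}{O_\prec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries On Searching for the Optimal Data Split\\ in Split Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction divides a sample between training and calibration, and the length of its interval depends on the division. The direct way to choose the division is to try every split and keep the calibration size whose intervals are shortest on average. The usual objection to this search is its cost. We ask whether it works. For a class of learners with squared error of order $n^{-\beta}$, the answer changes at $\beta=2/3$. Below this value, the search is asymptotically efficient. Above it, and in particular for linear regression, the selected calibration size has order $n^{2/3}$ and a limit law that does not depend on the learner. Its excess length is then polynomially larger than that of an even split. If the same data are used to build the interval, coverage falls short by order $n^{-2/3}$, and we identify the constant. We also determine the effect of using finitely many random splits, and show that no selector improves on the rate $n^{-2/3}$ locally uniformly over Lipschitz noise densities. Finally, we give a selector with finite-sample coverage that is asymptotically efficient at each smooth noise law satisfying our conditions, without knowledge of $\beta$.
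\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction; sample allocation; cube-root asymptotics; exhaustive cross-validation.

\smallskip
\noindent\textbf{MSC2020:} Primary 62G15, 62G20; Secondary 62G30.

\section{Introduction}

Conformal prediction turns a point predictor into an interval whose marginal coverage is guaranteed in finite samples \cite{vovk}. In its split form \cite{papa,lei}, one part of the data trains the predictor and the other part calibrates the width. The guarantee holds for every division fixed in advance, so the division can be chosen to make the interval short.

Several authors have studied how length depends on the two sample sizes. Lei et al.\ \cite{lei} compare conformal and oracle intervals, Dhillon et al.\ \cite{dhillon} quantify and estimate the expected size for a given score, and Yao et al.\ \cite{yao} prove nonasymptotic upper bounds involving both sizes. Das, Yaghooti, Kuffner and Lahiri \cite{das} expand the mean and variance of the length and deduce orders of magnitude for the split. Since the best split depends on unknown quantities, they also propose to find the ratio giving the shortest interval on each of several subsamples, average these ratios, and extrapolate. This is offered as an affordable substitute for a search over splits of the full sample. We know of no guarantee for either procedure. Adaptive allocation is listed as open, in a related setting, by Wu et al.\ \cite{wu}.

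Another line of work selects or tunes a score on the calibration data, and bounds or repairs the loss of coverage \cite{yang,liang,zeng}. There the calibration set is fixed. In a search over splits, each observation trains some predictors and calibrates others, so those results do not apply.

In this paper we ask whether the search would find a good split if computation were free. Averaging the length over all splits of a given size gives an unbiased estimate of the expected length, with no Monte Carlo error. It is natural to expect its minimizer to be nearly optimal. Our contributions are the following.
\begin{itemize}
\item We locate a threshold. If the learner has squared error of order $n^{-\beta}$, exhaustive search is asymptotically efficient for $\beta<2/3$. For $\beta>2/3$ it inflates the excess length by a factor of order $n^{\beta-2/3}$, and we find the limit law of the selected size. Thus the search fails for the more accurate learners.
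\item For $\beta>2/3$ we find the leading term of the coverage lost by reusing the data. The apparent saving in length is three times the loss that the selected size incurs on new data.
\item We find the order of the size selected from finitely many random splits. We also show that $n^{-2/3}$ is the local minimax rate for choosing a split when the noise density is only known to be Lipschitz.
\item We show that the limit of the subsample ratio in \cite{das} depends on neither the learner nor the noise when $\beta>1/2$. We then give a selector that has finite-sample coverage and attains the optimal excess length, including the constant.
\end{itemize}

Some ingredients are classical. When the regression function is known, the averaged half-length is the quantile estimator of Kaigh and Lachenbruch \cite{kl}. Knight and Bassett \cite{kb} developed the second-order theory of averaged subsample quantiles, where Brownian functionals like ours appear. The scale $n^{-1/3}$ is familiar from kernel quantile estimation \cite{sm} and cube-root asymptotics \cite{chernoff,kp}. Here the subsample size is itself selected, and the learner is refitted on every split. The main technical step is to show that the effect of refitting averages out, although on a single split it can exceed the differences being compared.

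Section~\ref{sec:back} defines the search. Section~\ref{sec:main} contains the conditions, the results, two examples and the new selector. Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:proofs} gives the proofs.

\section{Background on split conformal prediction}\label{sec:back}

Let $(X_i,Y_i)$, $i\le n+1$, be independent copies of $(X,Y)$, where $Y=f(X)+\epsilon$ and $\epsilon$ is independent of $X$. The first $n$ pairs are observed. Fix a rational $\alpha\in(0,1)$ and put $\mu=1-\alpha$. Let $F$ be the distribution function of $|\epsilon|$, let $Q$ be its quantile function, and put $q=Q(\mu)$.

\subsection{Split conformal prediction}
For $C\subset\{1,\dots,n\}$ of size $m$, let $\hat f_C$ be fitted on the observations outside $C$. Let $\hat q(C)$ be the $k$th smallest of $|Y_i-\hat f_C(X_i)|$, $i\in C$, where $k=\lceil(m+1)\mu\rceil$. The interval $\hat f_C(X_{n+1})\pm\hat q(C)$ covers $Y_{n+1}$ with probability at least $1-\alpha$. Its length is $L(C)=2\hat q(C)$, and its \emph{excess length} over the oracle interval is
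\[
\Ex_n(m)=\E L(C)-2q.
\]
To avoid rounding effects we work with \emph{admissible} sizes, meaning those for which $(m+1)\mu$ is an integer.

\subsection{Exhaustive search}
Fix $c\in(0,1/2)$. Let $\Mn$ be a grid of $n^{o(1)}$ admissible sizes in $[n^c,(1-c)n]$, such that every point of this interval is within a factor $1+o(1)$ of the grid, uniformly. A rounded geometric grid with ratio $1+1/\log n$ is an example. \emph{Exhaustive search} selects
\[
\hat m\in\operatorname*{arg\,min}_{m\in\Mn}\bar L(m),\qquad
\bar L(m)=\binom nm^{-1}\sum_{|C|=m}L(C).
\]
The random variable $\Ex_n(\hat m)$ is the excess length obtained when the selected size is used on a new sample of size $n$. We compare it with
\[
\Ex_n^*=\min\{\Ex_n(m):\ m\text{ admissible},\ n^c\le m\le n-n^c\}.
\]

\section{Main results}\label{sec:main}

\subsection{Notation}
Let $\hat f_t$ be the fit from $t$ observations. Put $\gamma_t=\hat f_t-f$, $\|\gamma\|^2=\int\gamma^2\,dP_X$ and $R(t)=\E\|\gamma_t\|^2$. In expressions such as $\gamma_t(X)$, the covariate $X$ is independent of the training sample. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $\Rightarrow$ for convergence in law.

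We write $\xi\prec a$, or $\xi=\Od(a)$, if for all $p\ge1$ and $\varepsilon>0$ we have $(\E|\xi|^p)^{1/p}\le n^\varepsilon a$ for large $n$, uniformly in any other indices. In the conditions below, $t$ plays the role of $n$. This relation is preserved by sums, products, averages, conditional expectations, and maxima of polynomially many terms. It implies that $|\xi|\le n^\varepsilon a$ \emph{with overwhelming probability}, that is, with probability $1-O(n^{-D})$ for every $D$. All variables to which we apply it have polynomially bounded moments, so events whose complements have overwhelming probability may be ignored in proving it.

Let $W$ be a standard two-sided Brownian motion and $\phi$ the standard normal density. Define
\[
V(u)=\int W(\sqrt u\,z)\phi(z)\,dz,\qquad
\tau=\operatorname*{arg\,min}_{u\ge0}\{u+V(u)\}.
\]
Thus $u+V(u)$ is Chernoff's process $x^2+W(x)$ averaged against the $N(0,u)$ density. Lemma~\ref{lem:tau} shows that $\tau$ is unique, positive and integrable.

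\subsection{Conditions}
The learner is a deterministic symmetric function of its training sample. We use the following conditions.
\begin{enumerate}[label=(A.\arabic*)]
\item\label{A1} For some $A>0$ and $\beta\in(0,1]$, we have $R(t)\sim At^{-\beta}$ and $\gamma_t(X)\prec t^{-\beta/2}$.
\item\label{A2} The noise is symmetric and has all moments. The function $F$ is continuous, and is three times continuously differentiable near $q$, with
\[
g:=F'(q)>0,\qquad G:=-F''(q)/(2g)>0.
\]
\item\label{A3} Changing the $j$th training response by $\delta$ changes $\hat f_t(x)$ by at most $\ell_j(x)|\delta|$. Here $\ell_j(x)$ depends only on $x$ and the training covariates, and
\[
\sum_{j\le t}\ell_j(X)^2\prec t^{-\beta},\qquad \max_{j\le t}\ell_j(X)\prec t^{-\beta}.
\]
\item\label{A4} If $\beta<2/3$, then $\Var(\|\gamma_t\|^2)=O(t^{-2\beta-\eta_0})$ for some $\eta_0>0$.
\end{enumerate}

Conditions \ref{A1} and \ref{A2} are stronger versions of the moment and smoothness conditions of \cite{das}. The inequality $G>0$ says that the noise density is decreasing at $q$, so that estimation error lengthens the interval. Condition \ref{A3} says that a prediction draws on about $t^\beta$ responses. For a linear smoother the $\ell_j$ are the absolute weights, but linearity is not required. Condition \ref{A4} asks that the realized error of a slow learner be close to its mean.

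Put $\kappa=\alpha(1-\alpha)/g^2$. Uniformly over admissible $m\in[n^c,n-n^c]$,
\begin{equation}\label{eq:mean}
\Ex_n(m)\sim2G\{R(n-m)+\kappa/m\}.
\end{equation}
This is the expansion of \cite[Theorem 3.1(b)]{das}, which we recover under our conditions in Section~\ref{sec:one}. It gives
\begin{equation}\label{eq:opt}
\Ex_n^*\sim2GAn^{-\beta}\quad(\beta<1),\qquad
\Ex_n^*\sim2G(\sqrt A+\sqrt\kappa)^2/n\quad(\beta=1).
\end{equation}
Every fixed calibration proportion is within a constant factor of $\Ex_n^*$. For $\beta=1$ the best proportion is $\sqrt\kappa/(\sqrt A+\sqrt\kappa)$.

\subsection{Main results}
Conditions \ref{A1}--\ref{A4} are assumed throughout unless stated otherwise. The first theorem describes the size that exhaustive search selects.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\alph*)]
\item If $\beta>2/3$, then
\[
\frac{\hat m}{n^{2/3}}\Rightarrow\frac{\alpha(1-\alpha)(G/g)^{4/3}}{\tau},
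\qquad
n^{2/3}\Ex_n(\hat m)\Rightarrow\frac{2\tau}{(Gg^2)^{1/3}}.
\]
In particular, $\Ex_n(\hat m)/\Ex_n^*$ has exact order $n^{\beta-2/3}$ in probability.
\item If $\beta<2/3$, then $\Ex_n(\hat m)/\Ex_n^*\to1$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent has a simple explanation. Averaging over splits smooths the empirical quantile function over a window of width $m^{-1/2}$. Apart from a term common to all $m$, this leaves a random error of order $m^{-1/4}n^{-1/2}$. The calibration cost has order $1/m$, and the two are comparable at $m=n^{2/3}$. The search settles at this scale, where a favorable error gives the largest net reduction. The learner affects the comparison only if its own error is at least of order $n^{-2/3}$.
\end{remark}

In practice the selected size is applied to the data that selected it. The next theorem gives the consequences.

\begin{theorem}\label{thm:cov}
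Let $\beta>2/3$ and put $\Gamma_n=2(Gg^2)^{-1/3}\E(\tau)\,n^{-2/3}$. After computing $\hat m$, draw $C$ uniformly among the sets of size $\hat m$, and let $\hat I$ be the resulting interval. Then
\[
\E\,\Ex_n(\hat m)\sim\Gamma_n,\qquad \E|\hat I|-2q\sim-3\Gamma_n,
\]
and
\[
\Pr(Y_{n+1}\in\hat I)=1-\alpha-\{4+o(1)\}(g/G)^{1/3}\E(\tau)\,n^{-2/3}.
\]
\end{theorem}

\begin{remark}
The searched interval is shorter on average than the oracle interval, so the search appears to have succeeded. The saving comes from undercoverage. On new data the same calibration size does worse than an even split.
\end{remark}

Now replace $\bar L(m)$ by an average over $B=\lceil n^b\rceil$ uniformly drawn sets of size $m$, with all draws independent. Call the minimizer $\hat m_B$.

\begin{theorem}\label{thm:mc}
Let $\beta\ne2/3$. If $b>\min(\beta,2/3)$, then Theorem~\ref{thm:main} holds for $\hat m_B$. If $c<b<\min(\beta,2/3)$, then $\hat m_B=n^{b+o_P(1)}$. In both cases,
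\[
\Ex_n(\hat m_B)=n^{-\min(\beta,\,b,\,2/3)+o_P(1)}.
\]
\end{theorem}

Thus a search with too few splits returns a calibration size of roughly the number of splits tried.

The rate $n^{-2/3}$ is not peculiar to exhaustive search. Let $\mathcal N_n(K)$ consist of the symmetric noise laws for which the distribution function $F_n$ of $|\epsilon|$ satisfies $\chi^2(F_n,F)\le1/n$ and has a $K$-Lipschitz derivative on $[q-1/K,q+1/K]$. Keep $f$, $P_X$ and the learner fixed. Under such a law, the \emph{regret} of $m$ is its expected length minus the smallest expected length over $\Mn$.

\begin{theorem}\label{thm:minimax}
Let $\beta>2/3$.
\begin{enumerate}[label=(\alph*)]
\item For each $K$, the regret of $\hat m$ is $O_P(n^{-2/3})$, uniformly over $\mathcal N_n(K)$.
\item There are $K,c_0>0$ such that the following holds for large $n$. For every data-based choice from $\Mn$, there is a law in $\mathcal N_n(K)$ under which its regret is at least $c_0n^{-2/3}$ with probability at least $1/3$.
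\end{enumerate}
\end{theorem}

\begin{remark}
Exhaustive search therefore attains the worst-case rate, but it also pays that rate at every law satisfying our conditions. The selector in Section~\ref{sec:data} does better at each such law by using the smoothness of the density. By part (b), this improvement cannot be uniform over $\mathcal N_n(K)$.
\end{remark}

\subsection{Examples}

\subsubsection{Linear regression}
Let $X\sim N(0,I_d)$ with $d$ fixed, let $f$ be linear and $\epsilon\sim N(0,1)$, and use least squares. Then $R(t)=d/(t-d-1)$. With $\mathbf X$ the design matrix,
\[
\ell_j(X)=|X^\top(\mathbf X^\top\mathbf X)^{-1}X_j|\prec1/t,
\]
and $\gamma_t(X)$ is conditionally centered normal with variance $\sum_j\ell_j(X)^2$. The conditions hold with $\beta=1$, $A=d$, $g=2\phi(q)$ and $G=q/2$. At $\alpha=0.1$ we have $\kappa\approx2.12$, so for $d=5$ the best calibration proportion is about $0.39$. The proportion selected by exhaustive search tends to zero.

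\subsubsection{Nonparametric regression}
Let $X$ be uniform on $[0,1]^d$ and $\epsilon\sim N(0,1)$. Let $f$ be twice continuously differentiable and vanish near the boundary, which removes boundary bias. Use the Nadaraya--Watson estimator with a continuous, symmetric, nonnegative kernel of compact support that is positive at the origin. Take the bandwidth $h_t$ proportional to $t^{-1/(4+d)}$, and set $0/0=0$.

Put $\beta=4/(4+d)$. With overwhelming probability every window has total kernel weight of order $th_t^d\asymp t^\beta$. The normalized weights are then $O(t^{-\beta})$ and sum to one, which gives \ref{A3}. The usual bias and variance calculation, with Bernstein's inequality, gives \ref{A1}. Replacing one observation changes the fit by $\Od(t^{-\beta})$ on a set of volume $O(h_t^d)$. The Efron--Stein inequality therefore gives $\Var(\|\gamma_t\|^2)\le t^{-2\beta+o(1)}h_t^d$, and \ref{A4} holds. Exhaustive search is inefficient for $d=1$ and efficient for $d\ge3$.

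\subsection{Data based choice of the split}\label{sec:data}
We first examine the basic step of the algorithm in \cite[Section 3.5]{das}, with $n$ standing for the subsample size. Fix distinct training proportions $p_1,\dots,p_J\in(0,1)$. Make one split for each, and let $\hat p$ be the proportion giving the shortest interval.

\begin{proposition}\label{prop:sub}
If $\beta>1/2$, then $\hat p\Rightarrow p_{j^*}$, where $j^*=\arg\min_jZ_j$ and $Z$ is centered Gaussian with $\Var Z_j=1/(1-p_j)$. For $i\ne j$, the covariance of $Z_i$ and $Z_j$ is $1$ if the splits are drawn independently, and $1/(1-\min(p_i,p_j))$ if they are nested.
\end{proposition}

The average of $\hat p$ over a growing number of large disjoint subsamples therefore tends to a constant determined by the grid and the splitting scheme. In linear regression the extrapolation of \cite{das} returns this average unchanged, whereas the optimum depends on $d$ and $\alpha$. This does not conflict with their synthetic experiments, which average lengths over repeated experiments before minimizing.

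The remedy is to estimate the constants in \eqref{eq:mean} directly. The factor $G$ cancels from the optimization, so no derivative of the density is needed.

\medskip
\noindent\textbf{Algorithm description.} Let $\nu=\lfloor n^{1/3}\rfloor$ and $\theta=1/\log n$, with $n$ large enough for the steps to be defined.
\begin{enumerate}
\item Set aside $\nu$ disjoint pilot blocks of $3\nu$ observations each.
\item In block $j$, fit the learner on the first $\nu$ and on the first $2\nu$ observations. Let $D_j$ be the mean squared residual of the first fit minus that of the second, both computed on the last $\nu$ observations. Put $\hat A=\max(2\sum_jD_j,0)$.
\item Let $\hat Q$ be the empirical quantile function of the $\nu$ held-out absolute residuals of the second fit in block 1. Following Siddiqui \cite{sid}, put
\[
\hat\kappa=\alpha(1-\alpha)\left\{\frac{\hat Q(\mu+\theta)-\hat Q(\mu-\theta)}{2\theta}\right\}^2.
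\]
\item Truncate $\sqrt{\hat\kappa}/(\sqrt{\hat A}+\sqrt{\hat\kappa})$ to $[\theta,1-\theta]$, reading $0/0$ as $1/2$. Run split conformal prediction on the other $n-3\nu^2$ observations with this calibration proportion, rounded to the nearest admissible size.
\end{enumerate}

\begin{theorem}\label{thm:pilot}
The resulting interval $\tilde I$ has coverage at least $1-\alpha$ for every learner and every distribution of i.i.d.\ data. Under \ref{A1}--\ref{A3}, for every $\beta\in(0,1]$,
\[
\E|\tilde I|-2q\sim\Ex_n^*.
\]
\end{theorem}

The pilot fits have total training size $O(n^{2/3})$, so only one large fit is needed.

\section{Discussion and future directions}\label{sec:disc}
Realized length is a poor guide to the split when the learner is accurate, and further resampling does not help. Estimating the terms of the length expansion is both cheaper and, at smooth noise laws, more efficient.

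Apart from the coverage guarantee in Theorem~\ref{thm:pilot}, the results are asymptotic. We report no simulations, and since $\hat m/n$ decays only as $n^{-1/3}$, the limit law may need large samples to become visible. The behavior of the search at $\beta=2/3$ is not covered. For $\beta<2/3$ we prove efficiency of the excess length, but do not determine the order of $\hat m$. Skewed or heteroscedastic noise, and learners such as neural networks for which \ref{A3} is unavailable, also remain open.

\section{Proof of the main results}\label{sec:proofs}
We first expand the length for one split, then average over splits, and then prove the theorems.

\subsection{One split}\label{sec:one}
Let the training and calibration sets $T$ and $C$ have sizes $t,m\in[n^c,n]$, with $m$ not necessarily admissible. Write $\gamma$ for the error of the fit. Put $\eta=c\beta/40$ and
\[
r=t^{-\beta/2},\qquad v=r+m^{-1/2},\qquad w=n^{2\eta}v,\qquad \zeta=(r/m)^{1/2}+1/m.
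\]
Since $v\le2n^{-20\eta}$, we have $w\to0$ and
\begin{equation}\label{eq:scales}
\zeta+r^2=O(v^{3/2}),\qquad (mw)^{-1/2}\le n^{-\eta}v^{1/2},\qquad w^{5/2}=O(n^{-\eta}v^2).
\end{equation}
For $j=1,2$ let $\pi_j=F(q+jw)-F(q-jw)$, which has order $w$. Let $s_i=\operatorname{sign}\epsilon_i$ and
\[
\B=\{i:\ q-2w\le|\epsilon_i|\le q+2w\}.
\]
Let $\G$ be generated by all covariates, all signs, the set $\B$, and $(|\epsilon_i|)_{i\notin\B}$. Given $\G$, the magnitudes $(|\epsilon_i|)_{i\in\B}$ are i.i.d.\ with density $F'/\pi_2$ on $[q-2w,q+2w]$. The point of this conditioning is that these magnitudes determine the fine position of the quantile but have almost no effect on the fit.

Let $\hat q_0$ be the $k$th smallest of $(|\epsilon_i|)_{i\in C}$. Let $\Pi$ be the coverage of the interval conditional on the data. Define
\[
\Lambda=\frac1{m\pi_2}\sum_{i\in C\cap\B}s_i\gamma(X_i).
\]

\begin{lemma}\label{lem:one}
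Assume \ref{A1}--\ref{A3}. There is a variable $M$, determined by $\G$ and $(|\epsilon_i|)_{i\in C\cap\B}$, with $\E(M\mid\G)=0$, such that $|\Lambda|+|M|\prec\zeta+wr^2$ and
\begin{align}
\hat q&=\hat q_0+G\|\gamma\|^2+M-\Lambda+\Od(n^{-\eta}v^2),\label{eq:one}\\
\Pi&=F(\hat q_0)+g(M-\Lambda)+\Od(n^{-\eta}v^2).\label{eq:onecov}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: replacing the fit by a $\G$-measurable one.}
Let $\tilde\gamma(x)$ be $\E\{\gamma(x)\mid\G\}$ truncated to $[-w/2,w/2]$. It depends only on the training sample. The set $\B$ is independent of the covariates, so \ref{A3} and Rosenthal's inequality give
\[
\sum_{j\in T\cap\B}\ell_j(X)^2\prec wr^2+r^4=O(wr^2).
\]
Given $\G$, the variable $\gamma(x)$ has bounded differences $4w\ell_j(x)$, $j\in T\cap\B$. The truncation is inactive at $X$ with overwhelming probability, because $w\ge n^{2\eta}r$. McDiarmid's inequality thus gives
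\begin{equation}\label{eq:freeze}
\gamma(X)-\tilde\gamma(X)\prec rw^{3/2}\le w^{5/2}.
\end{equation}

For $i\in C$ put $a_i=s_i\tilde\gamma(X_i)$ and $S_i=|\epsilon_i|-a_i$. Let $\tilde q$ be the $k$th smallest $S_i$, and define $\tilde\Lambda$ like $\Lambda$ with $\tilde\gamma$ in place of $\gamma$. Order statistics are $1$-Lipschitz in the maximum norm, so $\tilde q-\hat q_0\prec r$. Also $\hat q_0-q\prec m^{-1/2}$. Hence both $\tilde q$ and $\hat q_0$ lie in $I=[q-w,q+w]$ with overwhelming probability. On that event $\tilde q$ is also the $k$th smallest $|S_i|$, since $S_i\ge-w/2$. By \eqref{eq:freeze},
\begin{equation}\label{eq:replace}
|\hat q-\tilde q|+|\Lambda-\tilde\Lambda|+\big|\|\gamma\|^2-\|\tilde\gamma\|^2\big|\prec w^{5/2}.
\end{equation}
Given the training sample, the $a_i$ are i.i.d., symmetric, and independent of the calibration magnitudes. The same is true of the $s_i\gamma(X_i)$. Rosenthal's inequality gives
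\begin{equation}\label{eq:sums}
|\Lambda|+|\tilde\Lambda|\prec\frac r{\sqrt{mw}}\le\zeta,\qquad
\frac1{m\pi_2}\sum_{i\in C\cap\B}a_i^2=\|\tilde\gamma\|^2+\Od\Big(\frac{r^2}{\sqrt{mw}}\Big).
\end{equation}

\emph{Step 2: the size of $D=F(\tilde q)-F(\hat q_0)$.}
Let $N(x)$ and $N_0(x)$ count the $i\in C$ with $S_i\le x$ and with $|\epsilon_i|\le x$, respectively. Put $\delta(x)=\{N(x)-N_0(x)\}/m$. For $x\in I$ and $|a|\le w/2$,
\begin{equation}\label{eq:taylor}
F(x+a)-F(x)=F'(x)a-gGa^2+O(wa^2).
\end{equation}
Given the training sample, $\delta(x)$ is an average of i.i.d.\ variables in $\{-1,0,1\}$, with mean $\{-gG+O(w)\}\|\tilde\gamma\|^2$ and variance $O(\|\tilde\gamma\|)$. Apply Bernstein's inequality on a grid of mesh $1/m$, and use monotonicity of $N$ and $N_0$ between grid points. This yields
\begin{equation}\label{eq:delta}
\sup_{x\in I}\big|\delta(x)+gG\|\tilde\gamma\|^2\big|\prec\zeta+wr^2.
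\end{equation}
The same argument shows that for each $\varepsilon>0$, with overwhelming probability, all $x,x'\in I$ satisfy
\[
|N_0(x)-N_0(x')-m\{F(x)-F(x')\}|\le n^\varepsilon\big(\sqrt{m|x-x'|}+1\big).
\]
Almost surely $N(\tilde q)=k=N_0(\hat q_0)$, so $N_0(\tilde q)-N_0(\hat q_0)=-m\delta(\tilde q)$. Since $\tilde q-\hat q_0\prec r$, we obtain
\begin{equation}\label{eq:D}
D=gG\|\tilde\gamma\|^2+\Od(\zeta+wr^2).
\end{equation}
In particular $D\prec v^{3/2}$, and the mean value theorem gives
\begin{equation}\label{eq:mvt}
\tilde q-\hat q_0=D/g+\Od(v^{5/2}).
\end{equation}
Define $M=\{D-\E(D\mid\G)\}/g$. Since $\tilde\gamma$ is $\G$-measurable, $M$ has the stated measurability, and \eqref{eq:D} gives the stated bound.

\emph{Step 3: the conditional mean of $D$.}
If $i\notin\B$, then $S_i$ and $|\epsilon_i|$ lie outside $I$ and on the same side of it. Condition on $\G$ and on whether each $S_i$ is below, in, or above $I$. Those in $I$ are then independent, with densities proportional to $F'(x+a_i)$.

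As $\log F'$ is twice continuously differentiable near $q$, each of these densities is within a factor $1+O(w^2)$ of $F'/\pi_1$. The quantile coupling to i.i.d.\ variables with density $F'/\pi_1$ therefore moves each point by $O(w^3)$. The mean of a uniform order statistic now shows that, on the event $\{\tilde q\in I\}$, the conditional mean of $F(\tilde q)$ is $\Psi+O(w^3)$, where
\[
\Psi=F(q-w)+\pi_1\frac{k-N(q-w)}H,\qquad H=N(q+w)-N(q-w)+1.
\]
Define $\Psi_0$ and $H_0$ from $N_0$ in the same way. The same argument with all $a_i=0$ applies to $\hat q_0$. By the tower property,
\begin{equation}\label{eq:psi}
\E(D\mid\G)=\E(\Psi-\Psi_0\mid\G)+\Od(w^3).
\end{equation}

With $\lambda=\{k-N_0(q-w)\}/H_0$, we have the identity
\[
\Psi-\Psi_0=-\frac{m\pi_1}H\{(1-\lambda)\delta(q-w)+\lambda\delta(q+w)\}.
\]
Given the training sample, $H-1$ is binomial with success probability $\pi_1+O(w\|\tilde\gamma\|^2)$, by \eqref{eq:taylor}. By \eqref{eq:scales}, both $m\pi_1/H$ and $m\pi_1/H_0$ equal $1+\Od(n^{-\eta}v^{1/2})$. The numerator of $\lambda$ is $\Od(mw)$, and it differs from its conditional mean given $\G$ by $\Od(\sqrt{mw})$. Hence $\lambda=\bar\lambda+\Od(n^{-\eta}v^{1/2})$ for a $\G$-measurable $\bar\lambda\prec1$. Since $\delta(q\pm w)\prec v^{3/2}$ by \eqref{eq:delta},
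\[
\Psi-\Psi_0=-(1-\bar\lambda)\delta(q-w)-\bar\lambda\delta(q+w)+\Od(n^{-\eta}v^2).
\]
For $x=q\pm w$, equations \eqref{eq:scales}, \eqref{eq:sums} and \eqref{eq:taylor} give
\[
\E\{\delta(x)\mid\G\}=\frac1{m\pi_2}\sum_{i\in C\cap\B}\{F(x+a_i)-F(x)\}
=g\tilde\Lambda-gG\|\tilde\gamma\|^2+\Od(n^{-\eta}v^2).
\]
Substitution in \eqref{eq:psi} yields $\E(D\mid\G)=gG\|\tilde\gamma\|^2-g\tilde\Lambda+\Od(n^{-\eta}v^2)$. With \eqref{eq:replace} and \eqref{eq:mvt}, this proves \eqref{eq:one}.

Finally, symmetry and Taylor's theorem show that, near $q$, the conditional distribution function of a new score is
\[
F(x)+\tfrac12F''(x)\|\gamma\|^2+O\Big(\int|\gamma|^3\,dP_X\Big).
\]
Thus $\Pi=F(\hat q)-gG\|\gamma\|^2+\Od(v^3)$. Also $F(\hat q)=F(\hat q_0)+g(\hat q-\hat q_0)+\Od(v^{5/2})$. Now \eqref{eq:onecov} follows from \eqref{eq:one}.
\end{proof}

Near $\mu$, the quantile function satisfies
\begin{equation}\label{eq:Q}
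Q(z)=q+(z-\mu)/g+Gg^{-2}(z-\mu)^2+O(|z-\mu|^3).
\end{equation}
For admissible $m$, the beta variable $F(\hat q_0)$ has mean $\mu$ and variance $\alpha\mu/(m+2)$. Since $\E M=\E\Lambda=0$, taking expectations in \eqref{eq:one} gives \eqref{eq:mean}. We also record that
\begin{equation}\label{eq:crude}
\hat q-\hat q_0\prec\zeta+r^2,\qquad \hat q-q\prec m^{-1/2}+r^2.
\end{equation}

\subsection{Averaging over splits}
Now let $m\in\Mn$ and $t=n-m$, so that $r\asymp n^{-\beta/2}$. A bar, or $\avg$, denotes an average over all $C$ of size $m$. Write $\gamma_C=\hat f_C-f$ and $\bar R(m)=\avg\|\gamma_C\|^2$. The set $\B$ and the $\sigma$-field $\G$ are the same for all these $C$.

\begin{lemma}\label{lem:avg}
Uniformly in $m\in\Mn$,
\[
(\E\bar M^2)^{1/2}+(\E\bar\Lambda^2)^{1/2}\le n^{o(1)}\big\{(r/n)^{1/2}+(mn)^{-1/2}+wr^2\big\}.
\]
\end{lemma}

\begin{proof}
Given $\G$, take the Hoeffding decomposition $M_C=\sum_SM_{C,S}$ in the independent variables $(|\epsilon_i|)_{i\in\B}$. The term $M_{C,S}$ vanishes unless $\emptyset\ne S\subset C$. A fraction at most $m/n$ of the sets $C$ contain a given nonempty $S$, so Cauchy--Schwarz gives
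\[
\big(\avg M_{C,S}\big)^2\le(m/n)\avg M_{C,S}^2.
\]
By orthogonality, $\E\bar M^2\le(m/n)\E M^2$. Lemma~\ref{lem:one} now gives the bound for $\bar M$.

Next write
\[
\bar\Lambda=\frac1{n\pi_2}\sum_{i\in\B}s_i\bar\gamma_i,\qquad \bar\gamma_i=\avg_{C\ni i}\gamma_C(X_i).
\]
The variable $\bar\gamma_i$ does not depend on $\epsilon_i$. The diagonal terms therefore contribute at most $R(t)/(n\pi_2)$ to $\E\bar\Lambda^2$.

Let $\partial_j$ denote half the difference between the values at $s_j=1$ and $s_j=-1$. For $i\ne j$, averaging $s_is_j\bar\gamma_i\bar\gamma_j$ over $s_i$ and $s_j$ gives $\partial_j\bar\gamma_i\cdot\partial_i\bar\gamma_j$. Let $\bar\ell_{ij}$ be the average over $C\ni i$ of the sensitivity in \ref{A3} of $\hat f_C(X_i)$ to $Y_j$, taken to be zero if $j\in C$. For $j\in\B$ we have $|\partial_j\bar\gamma_i|\le(q+2w)\bar\ell_{ij}$. By Jensen's inequality, $\sum_j\E\bar\ell_{ij}^2\le n^{o(1)}r^2$. Since $\B$ is independent of the covariates, the off-diagonal terms contribute
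\[
O\Big(n^{-2}\sum_{i\ne j}\E\bar\ell_{ij}^2\Big)\le n^{o(1)}r^2/n.
\]
As $\pi_2\asymp w\ge r$, we conclude that $\E\bar\Lambda^2\le n^{o(1)}r/n$.
\end{proof}

It remains to average $\hat q_0$. Let $U_{(1)}<\dots<U_{(n)}$ be the ordered values of $F(|\epsilon_i|)$. For a uniformly drawn $C$ we have $F(\hat q_0)=U_{(J)}$, where the rank $J$ is independent of the data and has a negative hypergeometric law. The variable $\xi_m=J/(n+1)-\mu$ satisfies
\begin{equation}\label{eq:xi}
\E\xi_m=0,\qquad \E\xi_m^2=\frac{\alpha\mu(n-m)}{(n+1)(m+2)},\qquad \xi_m\prec m^{-1/2}.
\end{equation}
Moreover $\sqrt m\,\xi_m\Rightarrow N(0,\alpha\mu)$ if $m\to\infty$ and $m=o(n)$.

We use the strong approximation of Cs\"org\H o and R\'ev\'esz \cite{cr} in the following form. On a suitable probability space there is a Brownian bridge $\mathbb B$ such that
\[
\max_{j\le n}\Big|U_{(j)}-\frac j{n+1}-n^{-1/2}\mathbb B\Big(\frac j{n+1}\Big)\Big|\prec\frac1n.
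\]
Enlarging the space, write $\mathbb B(\mu+x)-\mathbb B(\mu)=\mathbb W(x)-xZ_0$, where $\mathbb W$ is a two-sided Brownian motion and $Z_0$ is standard normal. Put $\omega=n^{-1/2}\mathbb B(\mu)$. Then
\begin{equation}\label{eq:UJ}
U_{(J)}=\mu+\omega+\xi_m+n^{-1/2}\mathbb W(\xi_m)+\Od\big((mn)^{-1/2}\big).
\end{equation}
With $\E_\xi$ denoting expectation over $\xi_m$ alone, define
\[
\Xi(m)=n^{-1/2}\E_\xi\mathbb W(\xi_m)\prec m^{-1/4}n^{-1/2}.
\]

Put $\Delta_n=n^{-\min(\beta,2/3)}$. Call a random array $\rho(m)$ \emph{negligible} if, for every $\varepsilon>0$,
\[
\E\max_{m\in\Mn}\big(|\rho(m)|-\varepsilon/m\big)_+=o(\Delta_n).
\]
Sums of negligible arrays are negligible. Since $|\Mn|=n^{o(1)}$, either of the following bounds, with some $\eta'>0$, implies negligibility:
\begin{equation}\label{eq:negl}
\rho(m)\prec n^{-\eta'}(\Delta_n+1/m),\qquad
\{\E\rho(m)^2\}^{1/2}\le n^{-\eta'}\{\Delta_n+(\Delta_n/m)^{1/2}\}.
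\end{equation}
For the first, use the bound that holds with overwhelming probability. For the second, use $(|\rho|-\varepsilon/m)_+\le\min\{|\rho|,m\rho^2/(4\varepsilon)\}$.

\begin{lemma}\label{lem:master}
If $\beta\ne2/3$, there are negligible arrays $\rho_1,\rho_2$ such that
\begin{align}
\bar L(m)&=2q+(2/g)\{\omega+\Xi(m)\}+2G\{\kappa/m+\bar R(m)\}+\rho_1(m),\label{eq:master}\\
\bar\Pi(m)&=\mu+\omega+\Xi(m)+\rho_2(m).\label{eq:mastercov}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:UJ}, $(U_{(J)}-\mu)^2=\xi_m^2+\Od((mn)^{-1/2})$. Hence \eqref{eq:Q} and \eqref{eq:xi} give
\begin{align*}
\avg F(\hat q_0)&=\mu+\omega+\Xi(m)+\Od\big((mn)^{-1/2}\big),\\
\avg\hat q_0&=q+\{\omega+\Xi(m)\}/g+G\kappa/m+\Od\big((mn)^{-1/2}+m^{-3/2}\big).
\end{align*}
Average \eqref{eq:one} and \eqref{eq:onecov}, and apply Lemma~\ref{lem:avg}. Every remainder satisfies one of the bounds \eqref{eq:negl}. Indeed, $v^2=O(\Delta_n+1/m)$ and $(mn)^{-1/2}\le n^{-1/6}(\Delta_n/m)^{1/2}$. Also $(r/n)^{1/2}\asymp n^{-1/2-\beta/4}$, and $1/2+\beta/4>\min(\beta,2/3)$ whenever $\beta\ne2/3$.
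\end{proof}

\subsection{The limit law}
Put $K_W=\sup_x|W(x)|/(1+|x|)$. This variable has all moments, and $|V(u)|\le K_W(1+\sqrt u)$. The last identity below is an analogue of one known for Chernoff's distribution \cite{groen}.

\begin{lemma}\label{lem:tau}
Almost surely $\tau$ is unique and positive. Moreover $\E\tau<\infty$ and $\E V(\tau)=-4\E\tau$.
\end{lemma}

\begin{proof}
The process $V$ is continuous, centered and Gaussian, with $V(0)=0$ and covariance
\[
(2\pi)^{-1/2}\big(\sqrt u+\sqrt{u'}-\sqrt{u+u'}\big).
\]
The growth bound shows that minimizers exist and are $O(1+K_W^2)$. By strict concavity of the square root, $\Var\{V(u)-V(u')\}>0$ for $u\ne u'$. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely has at most one minimizer \cite[Lemma 2.6]{kp}.

The process $e^{-y/4}V(e^y)$ is stationary and its covariance tends to zero, so it is ergodic. Almost surely, therefore, $V(u)<-u^{1/4}$ for some $u<1$. The minimum is then negative, and $\tau>0$.

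Let $\varphi(a)=\E\min_u\{au+V(u)\}$ for $a>0$. Brownian scaling gives $\varphi(a)=a^{-1/3}\varphi(1)$. Also $\varphi(a)\le a\E\tau+\E V(\tau)$, with equality at $a=1$. Thus $\E\tau=\varphi'(1)=-\{\E\tau+\E V(\tau)\}/3$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and \ref{thm:cov}]
Here $\Delta_n=n^{-2/3}$, and $\bar R(m)\prec n^{-\beta}$ is negligible. Put
\[
h=(g/G)^{2/3}n^{-1/3},\qquad u_m=\frac{\alpha\mu}{mh^2},\qquad W(x)=h^{-1/2}\mathbb W(hx).
\]
Then $W$ is a standard two-sided Brownian motion and $\Xi(m)=(G/g)h^2\E_\xi W(\xi_m/h)$. We claim that for each $\varepsilon>0$,
\begin{equation}\label{eq:heat}
\E\max_{m\in\Mn}\big(|\E_\xi W(\xi_m/h)-V(u_m)|-\varepsilon u_m\big)_+\to0.
\end{equation}
By \eqref{eq:xi}, $\E(\xi_m/h)^2\le u_m$. The absolute difference is therefore at most $2K_W(1+\sqrt{u_m})$, and the maximum is at most $2K_W+K_W^2/\varepsilon$. For a fixed path $W$, only bounded $u_m$ contribute. Along any sequence with $u_m\to u<\infty$, the variables $\xi_m/h$ converge in law to $N(0,u)$ and have bounded second moments, so the difference tends to zero. Dominated convergence proves \eqref{eq:heat}.

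Equations \eqref{eq:master} and \eqref{eq:heat} give
\begin{equation}\label{eq:local}
\frac{\bar L(m)-2q-2\omega/g}{2Gg^{-2}h^2}=u_m+V(u_m)+\rho(m),\qquad
|\rho(m)|\le\varepsilon u_m+\Theta_n(\varepsilon),
\end{equation}
where $\E\Theta_n(\varepsilon)\to0$ for each $\varepsilon>0$. Let $\hat u=u_{\hat m}$. Take $\varepsilon=1/2$ and compare $\hat m$ with the largest candidate, for which $u_m\le1$. This gives $\hat u=O(1+K_W^2+\Theta_n(1/2))$. Hence $\hat u$ and $V(\hat u)$ are uniformly integrable, and $\E|\rho(\hat m)|\to0$.

The points $u_m$ become dense in $[0,\infty)$, so $\hat u+V(\hat u)\le\tau+V(\tau)+o_P(1)$. The process $u+V(u)$ has a law that does not depend on $n$, is continuous, tends to infinity, and has a unique minimizer. Therefore $\hat u-\tau\to0$ in probability.

Now $\hat m=\alpha\mu/(h^2\hat u)$ and $2Gg^{-2}h^2=2(Gg^2)^{-1/3}n^{-2/3}$. By \eqref{eq:mean},
\[
\Ex_n(\hat m)=2Gg^{-2}h^2\{(1+o(1))\hat u+o(1)\},
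\]
where the $o(1)$ terms are uniformly small. This proves Theorem~\ref{thm:main}(a), and uniform integrability gives $\E\,\Ex_n(\hat m)\sim\Gamma_n$.

The interval $\hat I$ has expected length $\E\bar L(\hat m)$ and coverage $\E\bar\Pi(\hat m)$. Since $\E\omega=0$, equation \eqref{eq:local} and Lemma~\ref{lem:tau} give $\E\bar L(\hat m)-2q\sim-3\Gamma_n$. Likewise, \eqref{eq:mastercov} and \eqref{eq:heat} give
\[
\E\bar\Pi(\hat m)-\mu\sim(G/g)h^2\E V(\tau)=-4(g/G)^{1/3}\E(\tau)\,n^{-2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $\Delta_n=n^{-\beta}$. By \ref{A4} and Jensen's inequality, $\bar R(m)-R(n-m)$ is negligible. So is $\Xi(m)$, because
\[
m^{-1/4}n^{-1/2}=n^{3\beta/4-1/2}m^{-1/4}\Delta_n^{3/4}\le n^{3\beta/4-1/2}(1/m+\Delta_n).
\]
By \eqref{eq:mean}, $\Ex_n(m)\asymp\Delta_n+1/m$. Thus \eqref{eq:master} becomes
\[
\bar L(m)=2q+2\omega/g+\{1+o_P(1)\}\Ex_n(m),
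\]
uniformly on $\Mn$. The grid contains a size asymptotic to $n/\log n$, whose excess length is asymptotic to $\Ex_n^*$. The result follows.
\end{proof}

\subsection{Finitely many splits}
\begin{proof}[Proof of Theorem~\ref{thm:mc}]
Let $e(m)$ be the Monte Carlo average minus $\bar L(m)$. Given the data, it is an average of $B$ centered i.i.d.\ variables. By \eqref{eq:crude},
\[
e(m)\prec(mB)^{-1/2}+n^{-\beta}B^{-1/2}.
\]
If $b>\min(\beta,2/3)$, this array is negligible, and the preceding proofs apply unchanged.

Otherwise fix a small $\varepsilon>0$ with $b+4\varepsilon<\min(\beta,2/3)$. By \eqref{eq:master} and Young's inequality, with probability tending to one, all $m\in\Mn$ satisfy
\[
|\bar L(m)-2q-2\omega/g-2G\kappa/m|\le G\kappa/m+n^{-b-2\varepsilon}.
\]
Put $\mathcal K(m)=\bar L(m)+e(m)-2q-2\omega/g$. The last two displays show that, with probability tending to one, $\mathcal K(m)\ge-n^{-b-3\varepsilon/2}$ for all $m\notin[n^{b-\varepsilon},n^{b+4\varepsilon}]$.

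For $m\in[n^{b+\varepsilon},n^{b+2\varepsilon}]$, equations \eqref{eq:Q}, \eqref{eq:crude} and \eqref{eq:UJ} give $\hat q=q+(\omega+\xi_m)/g+\Od(n^{-\eta}m^{-1/2})$. Consequently
\[
e(m)=(2/g)\bar\xi_m+\Od\big(n^{-\eta}(mB)^{-1/2}\big),
\]
where $\bar\xi_m$ is an average of $B$ independent copies of $\xi_m$. These averages are independent across $m$. By Lyapunov's theorem, each is below $-(mB)^{-1/2}$ with probability bounded away from zero. The number of candidates in this range tends to infinity, so with probability tending to one this happens for one of them.

For that candidate $1/m=o((mB)^{-1/2})$, and hence $\mathcal K(m)\le-n^{-b-\varepsilon}/g$ for large $n$. Thus $\hat m_B\in[n^{b-\varepsilon},n^{b+4\varepsilon}]$ with probability tending to one. Since $\varepsilon$ is arbitrary, \eqref{eq:mean} completes the proof.
\end{proof}

\subsection{The local minimax rate}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
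For a law in $\mathcal N_n(K)$, the likelihood ratio of the sample has second moment at most $(1+1/n)^n\le e$. By Cauchy--Schwarz, all $\prec$ and $O_P$ bounds for functions of the sample carry over, uniformly. In particular, $\|\gamma\|^2\prec n^{-\beta}$, $\hat q-q\prec m^{-1/2}$ and $1/\hat m=O_P(n^{-2/3})$. Put $e_n=F_n-F$. Cauchy--Schwarz also gives
\begin{equation}\label{eq:en}
|e_n(x)|\le n^{-1/2},\qquad |e_n(x)-e_n(q)|\le n^{-1/2}|F(x)-\mu|^{1/2}.
\end{equation}

By symmetry and the Lipschitz condition, the conditional distribution function of a score is $F_n+O(\|\gamma\|^2)$ near $q$. Its value $U$ at $\hat q$ has the $\mathrm{Beta}(k,m+1-k)$ law. Thus
\[
F(\hat q)=U-e_n(\hat q)+\Od(n^{-\beta}).
\]
By \eqref{eq:Q}, uniformly over $\Mn$ and $\mathcal N_n(K)$,
\begin{equation}\label{eq:alt}
\E L(C)=2q+\frac{2G\kappa+o(1)}m-\frac2g\E e_n(\hat q)+o(n^{-2/3}).
\end{equation}

(a) Since $\E|F(\hat q)-\mu|=O(m^{-1/2})$, equation \eqref{eq:en} and Young's inequality give
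\[
(2/g)|\E e_n(\hat q)-e_n(q)|=O(m^{-1/4}n^{-1/2})\le G\kappa/m+O(n^{-2/3}).
\]
By \eqref{eq:alt}, the regret of $m$ is $O(1/m+n^{-2/3})$. Substitute $m=\hat m$.

(b) Fix a smooth $\psi$ with $\mathbf 1_{[-1,1]}\le\psi\le\mathbf 1_{[-2,2]}$. For constants $a,a'>0$, put $h=a'n^{-1/3}$ and
\[
F_n=F-ah^2\psi\big((F-\mu)/h\big).
\]
For large $n$ this is a distribution function whose derivative is uniformly Lipschitz near $q$, and $\chi^2(F_n,F)=a^2h^3\int(\psi')^2$. We will choose $a'$ so that this is at most $1/n$. Since $F(\hat q)-U\prec n^{-1/2}$,
\[
-\E e_n(\hat q)=ah^2\big\{\E\psi\big((U-\mu)/h\big)+o(1)\big\}.
\]
If $mh^2\ge1$, the expectation of $\psi$ is at least $3/4$, by Chebyshev's inequality. If $mh^2\to c_1$, for a small $c_1>0$ depending only on $\alpha$, it is eventually at most $1/4$, by asymptotic normality of $U$. Hence, under $F_n$, every $m\ge h^{-2}$ has regret at least
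\[
h^2\{a/g-2G\kappa/c_1-o(1)\}.
\]
Choose $a$ so that this exceeds $h^2$. Under $F$, every $m<h^{-2}$ has regret at least $G\kappa h^2$ for large $n$, by \eqref{eq:mean}.

Finally, choose $a'$ so small that $\chi^2(F_n,F)\le1/n$ and the two laws of the sample are within $1/3$ in total variation. Any selector $\tilde m$ then satisfies
\[
\Pr\nolimits_F(\tilde m<h^{-2})+\Pr\nolimits_{F_n}(\tilde m\ge h^{-2})\ge2/3.
\]
Both laws belong to $\mathcal N_n(K)$ for a large enough $K$, which proves the claim.
\end{proof}

\subsection{The two data based selectors}
\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $C_j$ be the calibration set for $p_j$. Since $\beta>1/2$, equation \eqref{eq:crude} gives $\hat q(C_j)=\hat q_0(C_j)+o_P(n^{-1/2})$. By Bahadur's representation,
\[
\hat q(C_j)=q+\frac1{g|C_j|}\sum_{i\in C_j}\big(\mu-\mathbf 1\{|\epsilon_i|\le q\}\big)+o_P(n^{-1/2}).
\]
Given the splits, the variables $\sqrt{n/\kappa}\,\{\hat q(C_j)-q\}$ are asymptotically jointly normal, with covariances $\lim n|C_i\cap C_j|/(|C_i||C_j|)$. These are the stated covariances. The limit has almost surely no ties, so the continuous mapping theorem applies.
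\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pilot}]
Given the pilot blocks, the calibration size is fixed and the remaining observations are i.i.d. The usual guarantee of split conformal prediction therefore applies.

The $D_j$ are i.i.d.\ with mean $R(\nu)-R(2\nu)$. Each is an average, over $\nu$ held-out points, of $\gamma_\nu^2-\gamma_{2\nu}^2-2\epsilon(\gamma_\nu-\gamma_{2\nu})$. Hence $D_j\prec\nu^{-\beta}+\nu^{-(1+\beta)/2}=O(\nu^{-\beta})$, and
\[
\hat A=2A(1-2^{-\beta})\nu^{1-\beta}\{1+o(1)+\Od(\nu^{-1/2})\}.
\]
Also $\hat Q(\mu\pm\theta)=Q(\mu\pm\theta)+\Od(\nu^{-\beta/2})$, by the Lipschitz property of order statistics. Thus $\hat\kappa$ is within any fixed positive distance of $\kappa$ with overwhelming probability.

If $\beta=1$, the selected proportion is therefore within any fixed positive distance of $\sqrt\kappa/(\sqrt A+\sqrt\kappa)$ with overwhelming probability. If $\beta<1$, then $\hat A$ grows polynomially, and the proportion equals $1/\log n$ with overwhelming probability. Apply \eqref{eq:mean} conditionally on the pilot, with sample size $n-3\nu^2\sim n$. In both cases the conditional excess length matches \eqref{eq:opt}. On the exceptional event it is bounded, again by \eqref{eq:mean}, so that event contributes $o(1/n)$.
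\end{proof}

\end{document}
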